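\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_P}

\begin{document}

\title{Convergence of Neural Observers for Uncertain Nonlinear Systems:
A Short Proof by Freezing the Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cai, Chen, Xu and Chu showed that a linear matrix inequality (LMI)
guarantees that a neural observer recovers both the state and the total
uncertainty of a nonlinear integrator chain. We give a simpler proof. The
uncertainty is frozen at the time of interest, so it need not be
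differentiated. The LMI is then used at the single instant where a weighted
error is largest, so no differential inequality has to be integrated.
Convergence at each positive time follows from continuity of the uncertainty
alone, and under the original assumptions it is uniform, with explicit rates.
The same lemma proves their two theorems on linear systems. For their theorem
on multivariable uncertain systems, we prove the ultimate bound as stated, and
the high-gain limit under a uniformity condition that the original proof uses
tacitly. An explicit example shows that this limit is false without an extra
condition.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{eural} networks (NNs) are now common components of feedback
loops, and such loops need stability certificates. Replacing each activation
function by a quadratic constraint turns the search for a certificate into a
linear matrix inequality (LMI) \cite{fazlyab,yin}. Chen \emph{et al.}
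\cite{chen} brought this method to state estimation. They placed residual
networks inside the extended state observer of active disturbance rejection
control \cite{han}, and deduced from an LMI that the estimation error vanishes
as a gain parameter $\epsilon$ tends to zero.

Their proof follows the scheme of Guo and Zhao \cite{guo}, whose scaling comes
from the theory of high-gain observers \cite{khalil}. The total uncertainty
$\varphi(t)$ is made a state of the plant, and the scaled error obeys
\[
   \epsilon\dot\eta=f(\eta)+\epsilon\,(0,\dots,0,\dot\varphi).
\]
One computes $\dot\varphi$, bounds it by compactness, derives a differential
inequality for a quadratic Lyapunov function $V$, converts it into one for
$\sqrt V$, and applies the Gronwall--Bellman inequality. The recent training
method of \cite{wang} keeps the bound on $\dot\varphi$ and quotes the
convergence result from \cite{chen}. The error system in \cite{zhang} is also
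driven by the derivative of a disturbance. This suggests a question:
\textit{does the convergence proof need any dynamics for the uncertainty?}

It does not. To estimate the error at time $t$, we compare the observer on all
of $[0,t]$ with the \emph{constant} $\varphi(t)$. The resulting error $z$
agrees with $\eta$ at time $t$ and is forced only by $\varphi(s)-\varphi(t)$.
This forcing is small for $s$ near $t$, and a fast observer forgets all earlier
times.

The tools are classical. Subtracting the terminal value of a forcing term is a
standard device for analytic semigroups \cite[Ch.~4]{pazy}. Inspecting the
maximum of an exponentially weighted function comes from maximum principles
\cite{protter}. The estimate it yields has the fading-memory form studied by
Gr\"une \cite{grune}; see \cite{karafyllis} for parabolic equations. From
\cite{chen,yin,guo} we retain the use of the sector condition and the scaling
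of the errors. Our contribution is to combine these tools so that the remaining
steps of the convergence proof become unnecessary.

\subsection{Paper Contribution}
Theorems 1--4 below carry the same numbers as their counterparts in
\cite{chen}. No result of that paper is used in the proofs.

$\mathbf{(1)}$ We prove the central result, Theorem~\ref{th:chain} on uncertain
integrator chains, from the original LMI. The whole argument consists of
\eqref{eq:diss}, \eqref{eq:frozen}, and Appendices \ref{app:lemma} and
\ref{app:chain}. For a given plant trajectory, convergence at each $t>0$ needs
none of the boundedness assumptions of \cite{chen}. These serve only to make
the convergence uniform and to give its rate.

$\mathbf{(2)}$ One lemma replaces the four Lyapunov and Gronwall arguments of
\cite{chen}. Theorems \ref{th:lin} and \ref{th:control} on linear systems are
its unforced case.

$\mathbf{(3)}$ Of the two assertions of \cite[Theorem~4]{chen}, we prove the
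ultimate bound as stated. The limit as $\epsilon\to0^+$ is false as stated. We
prove it when the LMI has a margin independent of $\epsilon$, which is what the
original proof presupposes.

Sections \ref{sec:nn} and \ref{sec:problem} describe the networks, plants and
observers. Section~\ref{sec:rep} contains the LMI and the lemma,
Section~\ref{sec:main} the theorems, and Section~\ref{sec:example} the
counterexample. The proofs are collected in the appendices.

\subsection{Mathematical Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $O$
for a zero matrix, and $(a,b)$ for the column that stacks $a$ and $b$. For
$P\succ O$, put
\[
 \ip{a}{b}=a^\top Pb,\qquad \|a\|_P=\sqrt{\ip{a}{a}},\qquad
 \mu=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)} .
\]
Thus $\|a\|_P\le\|b\|_P$ implies $\|a\|\le\mu\|b\|$. The symbols
$\mathcal O(\cdot)$ and $o(\cdot)$ denote upper bounds as $\epsilon\to0^+$,
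with the networks and the initial states fixed.

\section{Neural Observer}\label{sec:nn}
A neural observer copies the known part of the plant and corrects it by NN
mappings of the output error. Each mapping is a residual network
\[
 \pi_\theta(a)=W^{L+1}v^L+W^{L+2}a,\qquad v^0=a,\qquad
 v^l=\sigma(W^lv^{l-1}),\quad l=1,\dots,L .
\]
The activation $\sigma$ acts entrywise, is continuous, and vanishes at zero. At
the $j$th neuron it lies in a sector $[\alpha_j,\beta_j]$:
\begin{equation}\label{eq:sector}
 (\beta_js-\sigma(s))(\sigma(s)-\alpha_js)\ge0\qquad\text{for all }s\in\R .
\end{equation}
In the terminology of \cite{chen}, a plant is \emph{neural observable} if the
state error of such an observer tends to zero for all initial states, the limit
being taken in $t$ or in $\epsilon$. It is \emph{neural exponentially
observable} if this error is at most $Me^{-\kappa t}(\|x(0)\|+\|\hx(0)\|)$ for
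some constants $M,\kappa>0$.

\section{Problem Formulation}\label{sec:problem}
We consider the three classes of plants in \cite{chen}. Inputs $u$ are
measurable and locally bounded, disturbances $w$ are continuous, and solutions
are locally absolutely continuous.

\subsection{Neural Observers for Linear Systems}
The plant and its observer are
\begin{equation}\label{eq:lin}
 \dot x=Ax+Bu,\qquad y=Cx,\qquad
 \dot{\hx}=A\hx+Bu+\pi_\theta(C\hx-y).
\end{equation}
The sign of the argument of $\pi_\theta$ is the one used in the proofs of
\cite{chen}. The opposite sign is treated in Remark~\ref{rm:sign}.

\subsection{Neural Observers for Integrator Chain Nonlinear Systems}
Let $\mathcal F$ be an unknown $C^1$ function and put
$\varphi(t)=\mathcal F(t,x(t),w(t))$. The plant is
\begin{equation}\label{eq:chain}
 \dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=\varphi+bu,\qquad y=x_1 .
\end{equation}
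With $a=\epsilon^{-n}(y-\hx_1)$, the observer is
\begin{equation}\label{eq:chainobs}
 \dot{\hx}_i=\hx_{i+1}+\epsilon^{n-i}\pi_{\theta_i}(a)\quad(1\le i<n),\qquad
 \dot{\hx}_n=\hx_{n+1}+\pi_{\theta_n}(a)+bu,\qquad
 \dot{\hx}_{n+1}=\epsilon^{-1}\pi_{\theta_{n+1}}(a).
\end{equation}
Its task is to recover $x_1,\dots,x_n$ and $x_{n+1}\triangleq\varphi$.

\subsection{Neural Observers for MIMO Systems}
Let $\mathcal K$ be an unknown vector-valued $C^1$ function and put
$\varphi(t)=\mathcal K(x(t),w(t),t)$. The multiple-input multiple-output (MIMO)
plant and its observer are
\begin{equation}\label{eq:mimo}
\begin{gathered}
 \dot x=Ax+Bu+B_w\varphi,\qquad y=Cx,\\
 \dot{\hx}_1=A\hx_1+Bu+B_w\hx_2+\pi_{\theta_1}(a),\qquad
 \dot{\hx}_2=\epsilon^{-1}\pi_{\theta_2}(a),
\end{gathered}
\end{equation}
where now $a=\epsilon^{-1}(y-C\hx_1)$. The targets are the vectors
$x_1\triangleq x$ and $x_2\triangleq\varphi$.

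For both uncertain plants, the trajectory is defined on $[0,\infty)$ and
$\varphi$ is continuous. We work under either of two conditions.
\begin{itemize}
\item[(C)] The plant trajectory does not depend on $\epsilon$.
\item[(L)] There is $\ell$, independent of $\epsilon$, with
 $\|\varphi(t)-\varphi(s)\|\le\ell|t-s|$ for all $s,t\ge0$. The trajectory may
 depend on $\epsilon$ through feedback.
\end{itemize}

\begin{remark}\label{rm:assumptions}
In \cite{chen}, the signals $x,u,w,\dot w$ are bounded, and the uncertainty and
its gradient are dominated by a continuous function of $(x,w)$. When $u$ is a
feedback of $\hx$, these bounds are understood, there as here, to be
independent of $\epsilon$. Then $\dot x$ and the gradient are bounded along the
trajectory, and the chain rule gives (L). Results proved under (L) therefore
hold under the assumptions of \cite{chen}.
\end{remark}

\section{NN Representation and a Maximum Principle}\label{sec:rep}
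\subsection{The LMI for an NN Mapping Vector}
Given $K$ networks and matrices $T_k^1,T_k^2$, form the NN mapping vector
\[
 \Pi(z)=\big(T_1^2\pi_{\theta_1}(T_1^1z),\dots,T_K^2\pi_{\theta_K}(T_K^1z)\big).
\]
List the hidden neurons of all the networks together, with inputs $\xi_j$ and
outputs $v_j=\sigma(\xi_j)$. The defining equations of the networks express
$\Pi(z)$ and $\xi$ linearly in $(z,v)$. Reading off their coefficients gives
matrices $R_\pi,R_\xi$ with
\[
 (z,\Pi(z))=R_\pi(z,v),\qquad (\xi,v)=R_\xi(z,v).
\]
For $P\succ O$ and $\Lambda=\diag(\lambda_j)$ with $\lambda_j\ge0$, define
\[
 D(F,G)=R_\pi^\top
 \begin{bmatrix}F^\top P+PF&PG\\G^\top P&O\end{bmatrix}R_\pi
 +R_\xi^\top\Psi^\top\begin{bmatrix}O&\Lambda\\ \Lambda&O\end{bmatrix}\Psi R_\xi,
 \qquad
 \Psi=\begin{bmatrix}\diag(\beta_j)&-I\\-\diag(\alpha_j)&I\end{bmatrix}.
\]
Each LMI in \cite[Theorems 1--4]{chen} reads $D(F,G)\prec O$, with the data
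$F,G,\Pi$ specified in Section~\ref{sec:main}.

\begin{definition}
A number $\delta>0$ is a \emph{margin} of $D(F,G)$ if
$D(F,G)\preceq-4\delta\diag(P,O)$.
\end{definition}

If $D(F,G)\prec O$, every sufficiently small $\delta>0$ is a margin. Put
$f(z)=Fz+G\Pi(z)$. Half the quadratic form of $D(F,G)$ at $(z,v)$ is
\begin{equation}\label{eq:form}
 \ip{z}{f(z)}+\sum_j\lambda_j(\beta_j\xi_j-v_j)(v_j-\alpha_j\xi_j).
\end{equation}
The sum is nonnegative by \eqref{eq:sector}. Hence a margin $\delta$ gives
\begin{equation}\label{eq:diss}
 \ip{z}{f(z)}\le-2\delta\|z\|_P^2\qquad\text{for all }z .
\end{equation}

\subsection{The Maximum Principle}
\begin{lemma}\label{lem:max}
Let $\delta$ be a margin of $D(F,G)$ and let $\epsilon>0$. If $z$ is
differentiable on $[0,t]$ and $\epsilon\dot z=f(z)+d$ there, then
\[
 \|z(t)\|\le\mu\max\Big\{e^{-\delta t/\epsilon}\|z(0)\|,\
 \delta^{-1}\sup_{0\le s\le t}e^{-\delta(t-s)/\epsilon}\|d(s)\|\Big\}.
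\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemma}.\end{proof}

\begin{remark}
In each application $u$ drops out of the equation for $z$, and $f$ and $d$ are
continuous, so $z$ is $C^1$. Local solutions exist by Peano's theorem, and the
lemma excludes escape in finite time. The estimates hold for every solution, so
uniqueness is not needed.
\end{remark}

\section{Main Result}\label{sec:main}
In Theorems \ref{th:lin}--\ref{th:chain}, the LMI is assumed to hold for some
$P$ and $\Lambda$, and $\delta$ denotes a margin.

\subsection{Systems without Uncertainty}
\begin{theorem}\label{th:lin}
Let $\Pi(z)=\pi_\theta(Cz)$ and suppose that $D(A,I)\prec O$. Then every
solution of \eqref{eq:lin} satisfies
\[
 \|x(t)-\hx(t)\|\le\mu e^{-\delta t}\|x(0)-\hx(0)\| .
\]
In particular, the plant is neural exponentially observable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\begin{theorem}\label{th:control}
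In \eqref{eq:lin}, take $u=\pi_{\theta_1}(\hx)$ and $\theta=\theta_2$. Let
$\Pi(z)=\big(B\pi_{\theta_1}([I,I]z),\,\pi_{\theta_2}([O,C]z)\big)$ and suppose
that $D(\diag(A,A),I)\prec O$. Then
\[
 \|x(t)\|+\|x(t)-\hx(t)\|\le2\sqrt2\,\mu e^{-\delta t}
 \big(\|x(0)\|+\|\hx(0)\|\big).
\]
Thus the plant is neural exponentially observable and the loop is globally
exponentially stable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\begin{remark}\label{rm:sign}
For the correction term $\pi_\theta(y-C\hx)$, Theorem~\ref{th:lin} holds with
$D(A,-I)$ in place of $D(A,I)$. The proof is the same, with $z=x-\hx$.
\end{remark}

\subsection{Freezing the Uncertainty in an Integrator Chain}
For \eqref{eq:chain}--\eqref{eq:chainobs}, define the scaled errors
$\eta_i=\epsilon^{i-n-1}(x_i-\hx_i)$, $1\le i\le n+1$. For $z\in\R^{n+1}$, put
\[
 Sz=(z_2,\dots,z_{n+1},0),\qquad
 \Pi(z)=\big(\pi_{\theta_1}(z_1),\dots,\pi_{\theta_{n+1}}(z_1)\big).
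\]
Fix $t$, and for $0\le s\le t$ define the \emph{frozen error}
\[
 z(s)=\big(\eta_1(s),\dots,\eta_n(s),\ \varphi(t)-\hx_{n+1}(s)\big).
\]
Then $z(t)=\eta(t)$. Subtracting \eqref{eq:chainobs} from \eqref{eq:chain}
gives $\epsilon\dot z_i=z_{i+1}-\pi_{\theta_i}(z_1)$ for $i<n$, and
$\epsilon\dot z_n=\varphi(s)-\hx_{n+1}-\pi_{\theta_n}(z_1)$. Since $\varphi(t)$
is a constant, $\epsilon\dot z_{n+1}=-\pi_{\theta_{n+1}}(z_1)$. With
$\mathbf e_n$ the $n$th coordinate vector of $\R^{n+1}$, this says
\begin{equation}\label{eq:frozen}
 \epsilon\dot z(s)=Sz(s)-\Pi(z(s))+\big(\varphi(s)-\varphi(t)\big)\mathbf e_n .
\end{equation}
Lemma~\ref{lem:max} measures the last term by
\[
 \omega_\epsilon(t)\triangleq\max_{0\le s\le t}
 e^{-\delta(t-s)/\epsilon}\|\varphi(s)-\varphi(t)\| .
\]

\begin{theorem}\label{th:chain}
Suppose that $D(S,-I)\prec O$. For all initial states of
\eqref{eq:chain}--\eqref{eq:chainobs} and $1\le i\le n+1$, the following hold.
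\begin{itemize}
\item[(I)] Under (C), $|x_i(t)-\hx_i(t)|=o(\epsilon^{n+1-i})$ for every $t>0$.
\item[(II)] Under (L),
 $\sup_{t\ge T}|x_i(t)-\hx_i(t)|=\mathcal O(\epsilon^{n+2-i})$ for every $T>0$.
\end{itemize}
In either case the plant is neural observable, and $\hx_{n+1}$ converges to the
total uncertainty as $\epsilon\to0^+$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

By Remark~\ref{rm:assumptions}, part (II) contains both conclusions of
\cite[Theorem~3]{chen}. The version with one shared network
\cite[Corollary~2]{chen} needs no further argument.

\begin{corollary}
Let $\pi_{\theta_i}=\gamma_i\pi_\theta$ for a vector $\gamma\in\R^{n+1}$. The
conclusions of Theorem~\ref{th:chain} hold if $D(S,-\gamma)\prec O$ for
$\Pi(z)=\pi_\theta(z_1)$.
\end{corollary}
\begin{proof}
Equation \eqref{eq:frozen} holds with $\gamma\Pi$ in place of $\Pi$, so
Appendix~\ref{app:chain} applies with $G=-\gamma$.
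\end{proof}

\subsection{General Uncertainty in Linear Dynamics}
For \eqref{eq:mimo}, let $\eta=(\epsilon^{-1}(x-\hx_1),\,\varphi-\hx_2)$ and put
\[
 \mathbf A_\epsilon=\begin{bmatrix}\epsilon A&B_w\\O&O\end{bmatrix},\qquad
 \Pi(z_1,z_2)=\big(\pi_{\theta_1}(Cz_1),\pi_{\theta_2}(Cz_1)\big),\qquad
 D_\epsilon=D(\mathbf A_\epsilon,-I).
\]
For any $C^1$ reference signal $\psi$, the vector
$z=(\epsilon^{-1}(x-\hx_1),\,\psi-\hx_2)$ satisfies
\begin{equation}\label{eq:mimoerr}
 \epsilon\dot z=\mathbf A_\epsilon z-\Pi(z)
 +\big(B_w(\varphi-\psi),\ \epsilon\dot\psi\big).
\end{equation}
Unlike the earlier LMIs, $D_\epsilon\prec O$ involves $\epsilon$, and its
margin may shrink as $\epsilon\to0^+$.

\begin{theorem}\label{th:mimo}
Fix $P$ and $\Lambda$, and suppose that $D_\epsilon\prec O$ for
$0<\epsilon\le\epsilon_0$. For all initial states of \eqref{eq:mimo} and
$i=1,2$, the following hold.
\begin{itemize}
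\item[(I)] Suppose that these $D_\epsilon$ have a common margin $\delta$. Under
 (C), $\|x_i(t)-\hx_i(t)\|=o(\epsilon^{2-i})$ for every $t>0$. Under (L),
 $\sup_{t\ge T}\|x_i(t)-\hx_i(t)\|=\mathcal O(\epsilon^{3-i})$ for every $T>0$.
\item[(II)] With or without a common margin, (L) implies
 $\limsup_{t\to\infty}\|x_i(t)-\hx_i(t)\|=\mathcal O(\epsilon^{2-i})$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:mimo}.\end{proof}

\begin{remark}
Part (II) is the second assertion of \cite[Theorem~4]{chen}. The first
assertion is that $x_i(t)-\hx_i(t)\to0$ as $\epsilon\to0^+$ for $t>0$. Its
statement mentions no common margin, but its proof holds the strictness
constant $\kappa$ of the LMI fixed while $\epsilon\to0^+$. Part (I) makes this
hypothesis explicit, and Section~\ref{sec:example} shows that it cannot be
omitted.
\end{remark}

By continuity, a common margin exists for small $\epsilon_0$ whenever
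$D_0\prec O$. It can exist only if $C$ is injective: when $Cp=0$, the form of
$D_\epsilon$ at $z=(p,0)$, $v=0$ is $\mathcal O(\epsilon)$. The next
proposition, which the theorems do not use, shows that the restriction to
injective $C$ is unavoidable.

\begin{proposition}\label{prop:kernel}
Fix $P$ and $\Lambda$, and suppose that $D_\epsilon\prec O$ for
$0<\epsilon\le\epsilon_0$. If $Cp=0$ for some $p\ne0$, then the first assertion
of \cite[Theorem~4]{chen} fails for $\mathcal K=0$, $u=0$, $x=0$ and
$\hx(0)=(-p,0)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\section{An Exactly Solvable Example}\label{sec:example}
Invariant zeros are a known obstruction to estimation under unknown inputs
\cite{hautus}, including estimation by extended state observers \cite{gao}. The
following example shows that the hypotheses of \cite[Theorem~4]{chen} do not
exclude them. Take
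\[
 A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad
 B=B_w=\begin{bmatrix}1\\1\end{bmatrix},\quad C=[1,\ 1],\quad
 u=0,\quad\mathcal K=e^{-t/2},\quad
 P=\begin{bmatrix}1&0&-1\\0&1&0\\-1&0&3\end{bmatrix}\succ O .
\]
The pair formed by $[C,0]$ and $\mathbf A_1$ is observable, as
\cite[Assumption~3]{chen} requires. Indeed, its observability matrix has rows
$[1,1,0]$, $[0,-1,2]$, $[0,1,-1]$ and determinant $-1$.

Let $\pi_{\theta_1}(a)=(2a,a)$ and $\pi_{\theta_2}(a)=a$. Realize each by its
shortcut connection and one $\tanh$ neuron with zero incoming and outgoing
weights, and take $\Lambda=I$. In scalar coordinates $z=(z_1,z_2,z_3)$, with
$a=z_1+z_2$, the form \eqref{eq:form} is, for arbitrary $(z,v)\in\R^5$,
\begin{align*}
 &(z_1-z_3)(z_3-2a)+z_2(z_3-\epsilon z_2-a)-(3z_3-z_1)a-\|v\|^2\\
 &\qquad=-(z_1+z_2)^2-\epsilon z_2^2-z_3^2-\|v\|^2 .
\end{align*}
So $D_\epsilon\prec O$ for \emph{every} $\epsilon>0$, with the same $P$ and
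$\Lambda$.

The plant has the bounded solution $x(t)=e^{-t/2}(-2,2)$, and $\mathcal K$ and
its gradient are bounded for $t\ge0$. All hypotheses of \cite[Theorem~4]{chen}
therefore hold. But $y\equiv0$, so the observer started at zero stays at zero.
Its errors are $e^{-t/2}(-2,2)$ and $e^{-t/2}$ for every $\epsilon$, and at no
time do they tend to zero as $\epsilon\to0^+$.

\section{Conclusion and Future Work}
The convergence of neural observers rests on inequality \eqref{eq:diss}, used
at one instant. Freezing the uncertainty removes its derivative from the error
system and reduces the high-gain limit to the continuity of $\varphi$. For MIMO
plants with noninjective $C$, Proposition~\ref{prop:kernel} shows that this
limit calls for a different design or certificate. A natural next step is to
scale each output channel according to its relative degree, as
\eqref{eq:chainobs} does for a single chain.

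\appendices

\section{Proof of Proposition \ref{prop:kernel}}\label{app:prop}
\begin{proof}
Put $q=(p,0)$. Then $R_\pi(q,0)=(q,0)$, $R_\xi(q,0)=0$ and $\mathbf A_0q=0$, so
the form of $D_0$ vanishes at $(q,0)$. Since $D_0\preceq O$ by continuity,
$(q,0)$ lies in the kernel of $D_0$. Pairing with $(z,v)$ gives
\[
 \ip{q}{\mathbf A_0z-\Pi(z)}=0\qquad\text{for all }z .
\]
As $\varphi=0$, the error $\eta$ solves \eqref{eq:mimoerr} with $\psi=0$, and
$\epsilon\eta(0)=q$. Lemma~\ref{lem:max} gives
$\|\epsilon\eta(t)\|\le\mu\|q\|$. The function $m(t)=\ip{q}{\epsilon\eta(t)}$
has $m(0)=\|q\|_P^2>0$, and its derivative
$\dot m=\ip{q}{(\epsilon A\eta_1,0)}$ is bounded independently of $t$ and
$\epsilon$. Hence $m(t_0)\ge m(0)/2$ at some $t_0>0$ independent of $\epsilon$.
Since $\epsilon\eta=(x_1-\hx_1,\,\epsilon(x_2-\hx_2))$, the two errors cannot
both tend to zero at $t_0$.
\end{proof}

\section{Proof of Lemma \ref{lem:max}}\label{app:lemma}
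\begin{proof}
Choose $s\in[0,t]$ that maximizes $e^{2\delta s/\epsilon}\|z(s)\|_P^2$. Then
\[
 \|z(t)\|_P\le e^{-\delta(t-s)/\epsilon}\|z(s)\|_P .
\]
If $s=0$, this gives the first term of the bound. If $s>0$, the maximized
function has a nonnegative left derivative at $s$. At that instant,
\eqref{eq:diss} and the Cauchy--Schwarz inequality give
\[
 0\le\delta\|z\|_P^2+\ip{z}{f(z)+d}\le-\delta\|z\|_P^2+\|z\|_P\|d\|_P .
\]
Thus $\|z(s)\|_P\le\|d(s)\|_P/\delta$, which gives the second term. Passing to
Euclidean norms costs the factor $\mu$.
\end{proof}

\section{Proofs of Theorems}
\subsection{Theorems \ref{th:lin} and \ref{th:control}}\label{app:lin}
\begin{proof}
In Theorem~\ref{th:lin}, $z=\hx-x$ solves $\dot z=Az+\Pi(z)$. In
Theorem~\ref{th:control}, $z=(x,\hx-x)$ solves $\dot z=\diag(A,A)z+\Pi(z)$.
Apply Lemma~\ref{lem:max} with $\epsilon=1$ and $d=0$. In the second case, also
use $\|x\|+\|x-\hx\|\le\sqrt2\|z\|$ and $\|z(0)\|\le2(\|x(0)\|+\|\hx(0)\|)$.
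\end{proof}

\subsection{Theorem \ref{th:chain}}\label{app:chain}
\begin{proof}
Apply Lemma~\ref{lem:max} to \eqref{eq:frozen}. Since $z(t)=\eta(t)$ and
$\|z(0)\|\le\|\eta(0)\|+\|\varphi(0)-\varphi(t)\|$, we get
\begin{equation}\label{eq:key}
 \|\eta(t)\|\le\mu e^{-\delta t/\epsilon}\|\eta(0)\|+c\,\omega_\epsilon(t),
 \qquad c=\mu(1+\delta^{-1}).
\end{equation}
Because $\|\eta(0)\|=\mathcal O(\epsilon^{-n})$, the first term is
$\mathcal O(\epsilon)$ uniformly for $t\ge T>0$.

Under (C), fix $t>0$. In the definition of $\omega_\epsilon(t)$, the factor
$\|\varphi(s)-\varphi(t)\|$ tends to zero uniformly for $t-s\le\sqrt\epsilon$,
by continuity. For the other $s\in[0,t]$ it is bounded, and its weight is at
most $e^{-\delta/\sqrt\epsilon}$. So $\omega_\epsilon(t)\to0$, and
$\eta(t)\to0$.

Under (L), $\omega_\epsilon(t)\le\ell\sup_{r\ge0}re^{-\delta r/\epsilon}
\le\ell\epsilon/\delta$ for all $t$. So
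$\sup_{t\ge T}\|\eta(t)\|=\mathcal O(\epsilon)$.

Both parts now follow from $x_i-\hx_i=\epsilon^{n+1-i}\eta_i$.
\end{proof}

\subsection{Theorem \ref{th:mimo}}\label{app:mimo}
\begin{proof}
(I) Fix $t$ and take the constant reference $\psi\equiv\varphi(t)$ in
\eqref{eq:mimoerr}. Lemma~\ref{lem:max} gives \eqref{eq:key} with
$c=\mu(1+\|B_w\|/\delta)$. The rest of the preceding proof applies with $n=1$.

(II) Let $\delta_0$ be a margin of $D_{\epsilon_0}$. The matrix $D_\epsilon$ is
affine in $\epsilon$ and $D_0\preceq O$, so
$D_\epsilon\preceq(\epsilon/\epsilon_0)D_{\epsilon_0}$. Hence
$\epsilon\delta_0/\epsilon_0$ is a margin of $D_\epsilon$. Take
$\psi(s)=\epsilon^{-1}\int_s^{s+\epsilon}\varphi(r)\,\mathrm dr$. By (L),
$\|\varphi-\psi\|\le\ell\epsilon$ and $\|\dot\psi\|\le\ell$. The forcing in
\eqref{eq:mimoerr} thus has norm at most $(1+\|B_w\|)\ell\epsilon$, and
$\|\eta-z\|\le\ell\epsilon$. Lemma~\ref{lem:max} yields
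\[
 \limsup_{t\to\infty}\|\eta(t)\|
 \le\ell\epsilon+\mu(1+\|B_w\|)\,\ell\epsilon_0/\delta_0=\mathcal O(1).
\]
The claim follows from $x_i-\hx_i=\epsilon^{2-i}\eta_i$.
\end{proof}

\end{document}
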